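# ON THE ATTAINABLE ACCURACY OF STOCHASTIC APPROXIMATION UNDER INTERNAL MARKOV PERTURBATIONS, WITH AND WITHOUT STABILITY ON THE AVERAGE

Claude

*Autonomous unpublished manuscript*

We study the search for the zero of an unknown function from continuous measurements distorted by white noise and by an internal perturbation. The perturbation vanishes at the zero, and a hidden jump Markov process switches its admissible size between a small and a large level. Kats /1/ proved that the Robbins–Monro procedure /2,3/ converges if the large level is entered rarely and left quickly. For a scalar system with two states he found the exact condition, which is stability on the average. Later convergence theorems for Markov noise (see /4–6/) are more general in many respects, but they too rest on the stability of an averaged system. This leaves open whether the condition is a limitation of the procedure or of the measurements themselves.

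We show that it is a limitation of the procedure. Under the remaining hypotheses of /1/, a single procedure, which uses none of the parameters, finds the zero with probability 1 for arbitrary positive bounds on the transition intensities. Kats's condition nevertheless marks an abrupt change in the accuracy attainable by any procedure. We determine this accuracy for dissipative functions of linear growth in $R^n$, with the zero in the unit ball and white noise of unit intensity. When the condition holds, the minimax mean-square error after time $T$ is asymptotic to a constant times $n/T$. When it fails, the error is of order $(n/T)^{1/2}$, uniformly for $T\geqslant n$. If the perturbation may also depend on past measurements, the first answer is unchanged, while under strict failure the error is asymptotic, for fixed $n$, to a constant times $1/\ln T$. Both asymptotic constants are found explicitly.

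The closest earlier results known to us concern estimation of the mean of a symmetric Gaussian mixture with independent or Markov labels /7–9/. The order $(n/T)^{1/2}$ appears there too, but the signal has a known parametric form and there is no search. The idea of retaining a list of candidates is taken from learning with a majority of corrupted data /10/. Drifts that are invisible to an observer are known from /11,12/. In our problem the persistence of the Markov state allows such concealment only for a finite time, and the logarithmic law is obtained by computing this time.

**1. Statement of the problem.** Let $z\in R^n$ be the root of an unknown function $f$. At each instant we choose a point $x(t)$ and observe the signal

$$dy=F\,dt+\sigma(t,x(t))\,d\xi,\qquad F=f(x(t))+g,\qquad y(0)=0 \tag{1.1}$$

Here $\xi$ is a standard Wiener process. The size of $g$ is governed by an unobserved purely discontinuous Markov process $\eta(t)$, independent of $\xi$, with bounded transition intensities $q(\alpha,\cdot)$ and an arbitrary initial law. Its state space is divided into two sets $S$ and $V$. Below, $E$ is the expectation, a prime denotes transposition, and $\|\cdot\|$ is the operator norm. We use the following conditions.

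1°. For some positive $q_1,q_2$ we have $q(\alpha,V)\leqslant q_1$ for $\alpha\in S$, and $q(\alpha,S)\geqslant q_2$ for $\alpha\in V$.

2°. For some $L\geqslant c>0$ we have $(x-z)'f(x)\leqslant-c|x-z|^2$ and $|f(x)|\leqslant L|x-z|$.

3°. For some $0\leqslant\varphi_1<c<\varphi_2$ we have $|g|\leqslant\varphi_1|x-z|$ when $\eta\in S$, and $|g|\leqslant\varphi_2|x-z|$ when $\eta\in V$.

4°. The matrix $\sigma$ is the unit matrix $I$, and $|z|\leqslant1$.

A perturbation is called *open-loop* if $g=g(t,x(t),\eta(t))$ for a Borel function $g$. This is the case treated in /1/. A perturbation *with feedback* is any nonanticipating functional of the trajectories of $y$ and $\eta$ that satisfies 3°.

A *procedure* on $[0,T]$ consists of a nonanticipating functional $x(t)$ of $y$ and an estimate $\hat z$ depending on $y$. We require only that $|x(t)|\leqslant C(1+\max_{s\leqslant t}|y(s)|)$ for some $C$, which may depend on the procedure. Under 4°, equation (1.1) is understood in the weak sense. For each realization of $\eta$, the law of $y$ is given by Girsanov's transformation, which is valid for drifts of linear growth (/13/, Corollary 3.5.16).

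Fix the constants in 1°–3° and set

$$R(T)=\inf\,\sup E|\hat z-z|^2$$

The infimum is over all procedures, and the supremum is over all $z,f,g,\eta$ satisfying 1°–4°. We write $R_0$ for open-loop perturbations and $R_1$ for perturbations with feedback. Clearly $R_0\leqslant R_1$. We also put

$$\gamma=c-\varphi_1,\quad \lambda=\varphi_2-c,\quad K=L+\varphi_2,\quad q=q_1+q_2$$

$$\pi=\frac{q_2}{q},\qquad p_*=\frac{\lambda}{\gamma+\lambda},\qquad \Delta=\pi\gamma-(1-\pi)\lambda=(\gamma+\lambda)(\pi-p_*) \tag{1.2}$$

The condition of stability on the average, inequality (2.17) of /1/, is exactly $\Delta>0$.

Let $\chi$ be the indicator of $\eta\in S$, and let $\mathcal A$ be the generator of $\eta$. Conditions 2° and 3° give

$$(z-x)'F\geqslant[(\gamma+\lambda)\chi-\lambda]\,|z-x|^2,\qquad |F|\leqslant K|z-x| \tag{1.3}$$

and condition 1° gives

$$\mathcal A\chi\geqslant q_2-q\chi \tag{1.4}$$

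By (1.4), from any state the process is in $S$ one time unit later with probability at least $\pi(1-e^{-q})$. It then stays there for a further unit with probability at least $e^{-q_1}$. Hence

$$P\{\eta\in S\text{ on }[t+1,t+2]\mid\text{the past up to }t\}\geqslant p_0=\pi(1-e^{-q})e^{-q_1} \tag{1.5}$$

**2. Convergence in the presence of arbitrary transition intensities.** When $\Delta\leqslant0$ the mean of the signal may carry no information about $z$, so we turn to its second moments.

To *make $N$ measurements at $x$* means to hold $x$ fixed during $N$ successive windows of length 2 and to record the increment $Y_j$ of $y$ over the second half of the $j$th window. We have $Y_j=A_j+Z_j$, where $A_j=\int F\,dt$ and $Z_j=\int\sigma\,d\xi$. Suppose that the perturbation is open-loop, and condition on the past and on the whole realization of $\eta$. Then the $A_j$ are nonrandom, and the $Z_j$ are independent centered Gaussian vectors. Their covariances $Q_j$ are increments of the quadratic variation of $y$, so they are observable even if $\sigma$ is unknown.

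**Theorem 2.1.** For each $n$ there is a procedure on $[0,\infty)$, depending only on $n$, whose estimates $\hat z(t)$ have the following property. Let 1° hold with any positive $q_1,q_2$, and let the perturbation be open-loop. Suppose that for some $K,\gamma>0$ and some unit vectors $e(x)$

$$|F|\leqslant K|x-z|,\qquad \|\sigma\|\leqslant K(1+|x|),\qquad e(x)'F\geqslant\gamma|x-z|\ \text{ for }\eta\in S \tag{2.1}$$

Then $|\hat z(t)-z|=O(t^{-1/4}(\ln t)^{3+n/2})$ with probability 1.

*Proof.* We use the statistic

$$s(x)=N^{-1}\sum_{j=1}^N(|Y_j|^2-\operatorname{Tr}Q_j)$$

Given the past before its window, the $j$th summand has the same mean as $|A_j|^2$. By (1.5) and (2.1), this mean lies between $p_0\gamma^2|x-z|^2$ and $K^2|x-z|^2$.

The procedure runs in stages $k=1,2,\ldots$. Stage $k$ starts with the ball of radius $d=k$ about the origin. In the current ball we take a $d/k$-net of at most $(3k)^n$ points and make $N=16^kk^{n+11}$ measurements at each of them. We move the center to a net point with least $s(x)$ and halve $d$. This is repeated until $d\leqslant2^{-k}$, which takes at most $2k$ steps. The estimate $\hat z(t)$ is the final center of the last completed stage.

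All points used in stage $k$ satisfy $|x|\leqslant2k$, so the summands have conditional second moments at most $Ck^4$. Put $\varepsilon=4^{-k}k^{-2}$. By Chebyshev's inequality for martingales, the probability that some $s(x)$ differs by more than $\varepsilon$ from the average of the conditional means is at most

$$2k(3k)^n\,\frac{Ck^4}{N\varepsilon^2}=O(k^{-2})$$

By the Borel–Cantelli lemma this happens in only finitely many stages.

In any other stage, suppose that the current ball contains $z$. Since $d>2^{-k}$, the chosen point satisfies

$$p_0\gamma^2|x-z|^2\leqslant K^2d^2k^{-2}+2\varepsilon\leqslant(K^2+2)d^2k^{-2}$$

For large $k$ this gives $|x-z|\leqslant d/2$, so the next ball also contains $z$. Thus all sufficiently late stages end with error at most $2^{-k}$. Stage $k$ ends after time $16^k$, and stage $k+1$ ends by time $C16^kk^{2n+12}$. The assertion follows.

*Note 2.1.* Conditions 1°–4° of /1/ imply (2.1), with $e(x)$ directed against the gradient of the Liapunov function. Hence the restriction on the sizes of $q_1$ and $q_2$ in Theorem 2.1 of /1/ is not needed for finding the root. In contrast to the Robbins–Monro procedure, it is the estimate that converges here, and not the point of measurement.

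**3. Attainable accuracy in the presence of open-loop perturbations.** For lower bounds we need two facts from filtering theory (/14/, Chapters 7–9). Let $\eta$ have finitely many states, and let a bar denote conditional expectation given $y$ on $[0,t]$. Then $\nu=y-\int\bar F\,dt$ is a Wiener process, and for every function $h(\eta)$

$$d\bar h=\overline{\mathcal Ah}\,dt+(\overline{hF}-\bar h\bar F)'d\nu \tag{3.1}$$

Next, let $P$ be the law of $y$. Let $Q$ be its law when $F$ is replaced by a nonanticipating functional $F^0$ of $y$ of linear growth. The Kullback divergence of these laws, restricted to the observations up to a stopping time $\tau\leqslant T$, is

$$\mathrm{KL}(P,Q)=\frac12E_P\int_0^\tau|\bar F-F^0|^2dt \tag{3.2}$$

We now describe the systems used in most of the lower bounds. Let $D$ be a closed convex subset of the unit ball, and let $x_D$ be the point of $D$ nearest to $x$. Let $\eta$ be the stationary two-state chain with intensities exactly $q_1,q_2$. For $z\in D$ take $f(x)=c(z-x)$ and

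$$F=\gamma(x_D-x)+u\,(z-x_D),\qquad u=\gamma\ \text{ on }S,\qquad u=u_2\in[-\lambda,0]\ \text{ on }V \tag{3.3}$$

Then $-g=\varphi_1(x_D-x)+(c-u)(z-x_D)$. On $S$ this equals $\varphi_1(z-x)$. On $V$ both coefficients lie in $[0,\varphi_2]$, and $(x_D-x)'(z-x_D)\geqslant0$, so $|g|\leqslant\varphi_2|z-x|$. Thus 1°–4° hold. The purpose of the projection is to make distant measurements no more informative than measurements in $D$.

**Lemma 3.1.** Let $D$ be the ball of radius $d\leqslant1$ about the origin, and let $u_2$ be constant. Denote by $P_z$ the law of $y$ on $[0,T]$ under (3.3). Denote by $Q_z$ its law when $u$ is replaced by $u_0=\pi\gamma+(1-\pi)u_2$. Then, for every procedure,

$$\mathrm{KL}(P_z,Q_z)\leqslant\frac{(\gamma+\lambda)^4}{4q}\,d^4T$$

*Proof.* By (3.1), the process $p=\bar\chi$ satisfies

$$dp=-q(p-\pi)dt+(\gamma-u_2)\,p(1-p)(z-x_D)'d\nu,\qquad p(0)=\pi$$

The diffusion coefficient has norm at most $(\gamma+\lambda)d/2$. Hence $E(p-\pi)^2\leqslant(\gamma+\lambda)^2d^2/(8q)$. Also $|\bar F-F^0|\leqslant2d(\gamma+\lambda)|p-\pi|$. It remains to apply (3.2).

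**Theorem 3.1.** Let 1°–4° hold and let $\Delta>0$. Then

$$\lim_{T\to\infty}TR_0(T)=\lim_{T\to\infty}TR_1(T)=n/\Delta^2$$

The limit is attained by the Robbins–Monro procedure $dx=a(t)\,dy$ with $x(0)=0$, $a(t)=1/(\Delta(t+1))$ and $\hat z=x(T)$.

*Proof.* We take the Liapunov function of /1/ in the form

$$W=(1+\mu a(t)(1-\chi))\,|x-z|^2,\qquad \mu=2(\gamma+\lambda)/q$$

By (1.2) and (1.4), $-2[(\gamma+\lambda)\chi-\lambda]-\mu\mathcal A\chi\leqslant-2\Delta$. Since $a$ decreases, Itô's formula and (1.3) give

$$\frac{d}{dt}EW\leqslant(-2\Delta a+Ca^2)EW+na^2(1+\mu a)$$

for every perturbation with feedback. Integrating this inequality, we obtain $\limsup T\,EW(T)\leqslant n/\Delta^2$, uniformly over the class.

For the lower bound, apply Lemma 3.1 with $u_2=-\lambda$ and $d=A/\sqrt T$, where $A$ is fixed. Then $u_0=\Delta$, and by Pinsker's inequality the total variation distance between $P_z$ and $Q_z$ tends to zero uniformly in $z\in D$. We may assume that $\hat z\in D$. The loss $T|\hat z-z|^2$ is then bounded, so its means under $P_z$ and $Q_z$ differ by $o(1)$.

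By Girsanov's formula, the statistic

$$y(T)-\int_0^T[\gamma(x_D-x)-\Delta x_D]\,dt$$

is sufficient for the family $Q_z$. It is Gaussian with mean $\Delta Tz$ and covariance $TI$. The minimax risk for the mean of a standard Gaussian vector, restricted to a ball, tends to $n$ as the radius grows. Letting $T\to\infty$ and then $A\to\infty$ completes the proof.

**Theorem 3.2.** Let 1°–4° hold and let $\Delta\leqslant0$. There is a constant $C$, depending only on the constants in 1°–3°, such that for all $n$ and all $T\geqslant n$

$$C^{-1}\sqrt{n/T}\leqslant R_0(T)\leqslant C\sqrt{n/T} \tag{3.4}$$

*Proof. Lower bound.* Since $\Delta\leqslant0$, the value $u_2=-\gamma\pi/(1-\pi)$ is allowed in Lemma 3.1. Then $u_0=0$, so $Q_z$ does not depend on $z$. Choose $d^4=c_0n/T$, with $c_0\leqslant1$ so small that the divergence is at most $(n\ln2)/2$.

The ball $D$ contains $4^n$ points at mutual distances at least $d/4$. By Fano's inequality /15/, every rule for choosing among them has average error probability at least

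$$1-\frac{(n\ln2)/2+\ln2}{n\ln4}\geqslant\frac14$$

Hence $R_0(T)\geqslant d^2/256$.

*Upper bound.* The net used in Section 2 has exponentially many points in $n$. We replace it by a tree whose size does not depend on $n$. Put $b=p_0\gamma^2/2$ and $m=\lceil4K^2/b\rceil$. For $N$ measurements at $x$, let $\rho=|z-x|$, let $e$ be a unit vector with $z-x=\rho e$, and set

$$\Sigma=\frac1{bN}\sum A_jA_j',\qquad \hat\Sigma=\frac1{bN}\sum(Y_jY_j'-I)$$

Let $\rho$ be bounded by a constant, and let $\varepsilon,\delta\leqslant1$. We claim that if $N\geqslant C\varepsilon^{-2}(n+\ln(1/\delta))$, then with conditional probability at least $1-\delta$

$$\operatorname{Tr}\Sigma\leqslant m\rho^2/4,\qquad e'\Sigma e\geqslant\rho^2,\qquad \|\hat\Sigma-\Sigma\|\leqslant\varepsilon \tag{3.5}$$

The first inequality always holds. By (1.5) and the Azuma–Hoeffding inequality, at least $p_0N/2$ of the recording intervals are spent wholly in $S$, except with probability $\exp(-p_0^2N/2)$. On each such interval $e'A_j\geqslant\gamma\rho$, which gives the second inequality.

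For the third we use two Gaussian estimates (/16/, Proposition 5.34 and Corollary 5.35). The Frobenius norm of $\sum A_jZ_j'$ has mean at most $K\rho\sqrt{nN}$ and is a $K\rho\sqrt N$-Lipschitz function of the $Z_j$. It therefore exceeds $K\rho\sqrt N(\sqrt n+s)$ with probability at most $e^{-s^2/2}$. The singular values of the matrix with rows $Z_j'$ differ from $\sqrt N$ by at most $\sqrt n+s$, except with probability $2e^{-s^2/2}$. When $\sqrt n+s\leqslant\sqrt N$, these estimates give

$$b\|\hat\Sigma-\Sigma\|\leqslant(2K\rho+3)(\sqrt n+s)/\sqrt N$$

This proves the claim.

Suppose now that we know a point $x_0$ with $|x_0-z|\leqslant d\leqslant1$. We describe a stage that halves $d$. Put

$$l=\lceil8m\ln(2m)\rceil,\qquad d_i^2=d^2\Big(1-\frac1{8m}\Big)^i,\qquad s_i=\frac{d_i}{\sqrt{8m}},\qquad \varepsilon=\frac{d_l^2}{16}$$

We build a tree of depth $l$, starting at $x_0$, and make measurements at every vertex. The successors of a vertex $x$ of depth $i$ are the points $x\pm s_iv_j$, $j\leqslant\min(m,n)$. Here $v_1,v_2,\ldots$ are orthonormal eigenvectors of $\hat\Sigma$ at $x$, with eigenvalues $\kappa_1\geqslant\kappa_2\geqslant\ldots$. The stage returns a vertex of depth $l$ with least $\kappa_1$.

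Assume (3.5) at all vertices. We show that a vertex of depth $i<l$ with $\rho\leqslant d_i$ has a successor within $d_{i+1}$ of $z$. If $\rho<d_i/2$, one of the points $x\pm s_iv_1$ has squared distance from $z$ at most $d_i^2/4+s_i^2\leqslant d_{i+1}^2$. If $\rho\geqslant d_i/2$, then $\varepsilon\leqslant\rho^2/4$, and (3.5) and Weyl's inequality give

$$e'\hat\Sigma e\geqslant\tfrac34\rho^2,\qquad \kappa_j\leqslant\tfrac12\rho^2\ \ (j>m),\qquad \sum_{j\leqslant m}\max(\kappa_j,0)\leqslant\tfrac12m\rho^2$$

The first two inequalities imply $\sum_{j\leqslant m}\kappa_j(e'v_j)^2\geqslant\rho^2/4$. By the third, $(e'v_j)^2\geqslant1/(2m)$ for some $j\leqslant m$. Then $\rho|e'v_j|\geqslant s_i$, and one of the points $x\pm s_iv_j$ has squared distance from $z$ at most $\rho^2-s_i^2\leqslant d_{i+1}^2$.

Thus some vertex of depth $l$ lies within $d_l$ of $z$, and $d_l^2\leqslant d^2/(2m)$. At every vertex $\rho^2-\varepsilon\leqslant\kappa_1\leqslant m\rho^2/4+\varepsilon$. The returned vertex therefore satisfies

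$$\rho^2\leqslant md_l^2/4+2\varepsilon\leqslant d^2/4$$

Starting from the origin, perform stages $j=0,\ldots,J-1$ with $d=2^{-j}$. Choose $N$ so that stage $j$ fails with probability at most $8^{j-J}$, given that the earlier stages succeeded. Its duration is at most $C(n+J-j)16^j$, so the total duration is at most $Cn16^J$.

Every stage, successful or not, moves the point by at most $ld$. If the first failure occurs at stage $j$, the final error is therefore at most $(2l+1)2^{-j}$. Consequently

$$E|\hat z-z|^2\leqslant4^{-J}+C\sum_{j<J}8^{j-J}4^{-j}\leqslant C4^{-J}$$

Taking the largest $J\geqslant0$ that fits into time $T$ proves (3.4).

*Note 3.1.* The tree has $\exp(O(m\ln^2m))$ vertices. If $\varphi_2$ grows and the other constants are fixed, the constant in our upper bound is $\exp(O(\varphi_2^2\ln^2\varphi_2))$. The next theorem shows that no procedure can do better for all $n$, apart from the logarithms in the exponent.

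**Theorem 3.3.** Let 1°–4° hold with $n\geqslant2$, $c=L=q_1=q_2=1$, $\varphi_1=0$ and $\varphi_2=2+12\sqrt{n+1}$. Then, for an absolute constant $C_0$,

$$\liminf_{T\to\infty}\sqrt T\,R_0(T)\geqslant2^{n/4}n^{-C_0}$$

*Proof.* Here $C$ denotes quantities bounded by a fixed power of $n$. We construct $2^n$ systems whose signals have the same first two moments, except when $x_D$ is near the root.

Let $D$ be the ball of radius $d\leqslant1$ about the origin. Choose $2^n$ points $z\in D$ at mutual distances at least $d/2$. Let $S$ consist of one state, and let $V=\{-1,1\}^{n+1}$. The chain is stationary and is redrawn at rate 2 from the law that gives mass $1/2$ to $S$ and is uniform on $V$.

Put $\omega_z=(z'/d,1)'$, so that $|\omega_z|^2\leqslant2$. Define functions of $\eta$ by

$$\zeta=0,\quad\omega=\omega_z\quad\text{on }S;\qquad\quad \zeta=(4I-2\omega_z\omega_z')^{1/2}\eta,\quad\omega=\zeta-\omega_z\quad\text{on }V$$

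Then $E\omega=E\zeta=0$ and $E\omega\omega'=2I$ for every $z$. Let $H$ be the $n\times(n+1)$ matrix $(dI,\,-x_D)$, and let $\psi$ be the indicator of $|x_D-z|<d/4$. Take $f(x)=z-x$ and

$$F=x_D-x+H(\omega-\psi\zeta)$$

On $S$ we have $g=0$. On $V$ we have $g=-2(z-x_D)+(1-\psi)H\zeta$. Since $\|H\|\leqslant\sqrt2\,d$, $|\zeta|\leqslant2\sqrt{n+1}$ and $|z-x_D|\leqslant|z-x|$, condition 3° holds. Denote the law of $y$ by $P_z$.

Define a functional $\mu$ of $y$ by

$$d\mu=-2\mu\,dt+2H'(dy-(x_D-x)dt),\qquad\mu(0)=0$$

Let $[\mu]$ be its projection onto the ball of radius $\sqrt2+2\sqrt{n+1}$ about the origin, which contains all values of $\omega$. Let $Q$ be the law with drift $F^0=x_D-x+H[\mu]$. It does not depend on $z$.

Under $P_z$, equation (3.1) has drift $-2(\bar h-Eh)$. For the entries of $\omega$, $\zeta$ and $\omega\omega'$, its diffusion coefficient is bounded by $Cd$. Hence at every instant

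$$E\big(|\bar\omega|^4+|\bar\zeta|^4+\|\overline{\omega\omega'}-2I\|^4\big)\leqslant Cd^4 \tag{3.6}$$

The same equation gives

$$d(\bar\omega-\mu)=-2(\bar\omega-\mu)dt+B_0\,dt+B_1\,d\nu$$

$$|B_0|\leqslant Cd^2,\qquad\|B_1\|\leqslant Cd\,\big(\|\overline{\omega\omega'}-2I\|+|\bar\omega|+\psi\big)$$

Put $\theta=2^{2-n}$. Let $\tau_z$ be the first instant at which $\int_0^t\psi\,ds=\theta T$ (infinite if there is none), and let $\tau=\min(\tau_z,T)$. Itô's formula, (3.6) and the Cauchy–Schwarz inequality yield

$$E\int_0^\tau|\bar\omega-\mu|^2dt\leqslant C(d^4+d^2\theta)T,\qquad E\int_0^\tau\psi|\bar\zeta|^2dt\leqslant Cd^2\sqrt\theta\,T$$

Since $\bar F-F^0=H(\bar\omega-[\mu]-\psi\bar\zeta)$, formula (3.2) bounds the divergence up to $\tau$ by $C_1(d^6+d^4\sqrt\theta)T$, where $C_1$ is a fixed power of $n$. Choose $d^4=1/(16C_1\sqrt\theta\,T)$. For large $T$ the divergence is at most $1/8$, and the total variation distance up to $\tau$ is at most $1/4$.

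The open balls of radius $d/4$ about the points $z$ are disjoint. On each trajectory, therefore, at most $2^n/4$ of the instants $\tau_z$ are at most $T$, and $\hat z$ lies in at most one of these balls. So for some $z$ the event $\{\tau_z>T,\ |\hat z-z|\geqslant d/4\}$ has $Q$-probability at least $1/2$. This event is determined by the observations up to $\tau$, so its $P_z$-probability is at least $1/4$. Hence $R_0(T)\geqslant d^2/64$, which proves the theorem.

**4. Attainable accuracy in the presence of perturbations with feedback.** By Theorem 3.1, feedback does not affect the asymptotic risk when $\Delta>0$. When $\Delta<0$ it changes the power law into a logarithmic one. For $p>0$ put

$$U(p)=\frac{2q}{\gamma^2}\Big(\ln\frac p\pi+\frac\pi p-1\Big)=\int_\pi^p\frac{2q(r-\pi)}{\gamma^2r^2}\,dr \tag{4.1}$$

**Theorem 4.1.** Let 1°–4° hold and let $\Delta\leqslant0$. Then for each fixed $n$

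$$\lim_{T\to\infty}R_1(T)\ln T=\frac{n}{2(n+1)}\,U(p_*)=\frac n{n+1}\,\frac q{\gamma^2}\Big(\ln\frac{p_*}\pi+\frac\pi{p_*}-1\Big) \tag{4.2}$$

The limit is positive when $\Delta<0$.

*Proof. Lower bound.* We may assume that $p_*>\pi$. Fix $0<\theta<1$ and put $d^2=\theta^2U(p_*)/\ln T$. Let $D$ be a regular simplex with edge $d$, centered at the origin, and let $z$ be one of its $n+1$ vertices. For large $T$ the simplex lies in the unit ball.

Let $Q$ be the law with drift $\gamma(x_D-x)$, which does not depend on $z$. Under $Q$ the process $\tilde y=y-\int\gamma(x_D-x)dt$ is a Wiener process, and $y$ is independent of $\eta$. Define a functional of $y$ by the linear equation

$$dp=-q(p-\pi)dt+\gamma p\,(z-x_D)'d\tilde y,\qquad p(0)=\pi \tag{4.3}$$

Its solution is positive. Let $\tau$ be the first instant at which $p=p_*$. In (3.3) take

$$u_2(t)=-\frac{\gamma\,p(t\wedge\tau)}{1-p(t\wedge\tau)}\in[-\lambda,0]$$

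This defines an admissible perturbation with feedback. Denote the corresponding law by $P_z$.

Let $\mathcal L_t$ be the density of $P_z$ with respect to $Q$ for the pair $(y,\eta)$ on $[0,t]$. Let $\rho_1$ and $\rho_2$ be the conditional $Q$-expectations of $\mathcal L_t\chi$ and $\mathcal L_t(1-\chi)$ given $y$. They satisfy the linear (Zakai) form of the filtering equations,

$$d\rho_1=(q_2\rho_2-q_1\rho_1)dt+\gamma\rho_1(z-x_D)'d\tilde y$$

$$d\rho_2=(q_1\rho_1-q_2\rho_2)dt+u_2\rho_2(z-x_D)'d\tilde y$$

The coefficients are bounded, so the solution is unique. Up to $\tau$ the pair $(p,1-p)$ is a solution with the same initial value. Hence the density $\rho_1+\rho_2$ of the law of $y$ equals 1 up to $\tau$. The total variation distance between the laws of $y$ on $[0,T]$ is therefore at most $Q\{\tau\leqslant T\}$.

To estimate this probability, take $W=\exp(\theta U(p)/d^2)$ and write $s=\pi/p-1$. Since $|z-x_D|\leqslant d$, Itô's formula bounds the drift of $W$ under $Q$ by

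$$\theta W\Big[-(1-\theta)\frac{2q^2s^2}{\gamma^2d^2}+q\,|1+2s|\Big]$$

For small $d$ the bracket is negative unless $|s|\leqslant Cd$. In that region $U=2q\gamma^{-2}(s-\ln(1+s))\leqslant Cd^2$. Thus the drift is bounded above by a constant independent of $d$, and

$$Q\{\tau\leqslant T\}\leqslant(1+CT)\exp(-\theta U(p_*)/d^2)=(1+CT)\,T^{-1/\theta}\to0$$

This bound is uniform over procedures. We may assume that $\hat z\in D$, so that the loss is at most $d^2$. The average of $|\hat z-z|^2$ over the vertices is at least the squared circumradius $nd^2/(2n+2)$. Hence

$$R_1(T)\geqslant\Big(\frac n{2n+2}-o(1)\Big)d^2$$

Letting $\theta\to1$ gives the lower bound in (4.2).

*Upper bound.* We construct a test of the hypothesis that a given point is close to the root. It is based on exponential moments of the signal, weighted along a nearly most probable path from $\pi$ to $p_*$ in (4.3), in the sense of /17/. Fix numbers $b_2>b_1>U(p_*)$ and put

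$$d^2=b_2/\ln T,\qquad B=\exp(b_1/d^2)=T^{b_1/b_2}$$

First we choose the weight. For a bounded function $v(t)\geqslant0$, let $\Gamma m$ denote the solution of

$$\dot r=(\gamma v-q)r+q_2m(t),\qquad r(0)=0$$

We define $v$ together with $r^0=\Gamma1$, using a small number $\kappa>0$. Take $v=0$ until $r^0=\pi-\kappa$. Take $v=1$ until $r^0=\pi+\kappa$, which requires time $O(\kappa)$. Then take $v=2q(r^0-\pi)/(\gamma r^0)$, so that $\dot r^0=q(r^0-\pi)$, until the instant $h$ at which $r^0=p_*+\kappa$. By (4.1), for small $\kappa$,

$$b_0=\frac12\int_0^hv^2dt\leqslant O(\kappa)+U(p_*+\kappa)<b_1$$

Fix such a $\kappa$, and let $h_0<h$ be the instant at which $r^0=p_*$. On continuous functions on $[0,h]$ define the bounded linear functional

$$J(m)=m(h)-m(h_0)-\int_{h_0}^hv\,[(\gamma+\lambda)\Gamma m-\lambda m]\,dt$$

Its value on the constant function 1 is negative, and we denote it by $-2\delta$:

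$$J(1)=-(\gamma+\lambda)\int_{h_0}^hv\,(r^0-p_*)\,dt=-2\delta<0 \tag{4.4}$$

Next we describe the statistic. Hold $x$ fixed during a window of length $h$. Time is counted from the start of the window, and expectations are conditional on everything before it. For a vector $w$ with $|w|\leqslant1/d$ put

$$\Lambda(t)=\exp\Big(\int_0^tv\,w'dy-\frac{|w|^2}2\int_0^tv^2ds\Big),\qquad X=J(\min(\Lambda,B))$$

Let $0<\varepsilon\leqslant1$. We consider two cases:

(A) $|w'F|\leqslant K\varepsilon$ throughout the window;

(B) $|w'F|\leqslant2K$ and $w'F\geqslant(\gamma+\lambda)\chi-\lambda-K\varepsilon$ throughout the window.

Below, $C$ does not depend on $\varepsilon$, on $T$, or on the system. In both cases $\Lambda$ is at most $C$ times the exponential martingale of $\int v\,w'd\xi$. Therefore $m(t)=E\Lambda(t)\leqslant C$, and consequently $EX^2\leqslant CB$. Choose $\alpha>0$ with $(1+\alpha)b_0<b_1$. Uniformly in $t$, as $T\to\infty$,

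$$0\leqslant m(t)-E\min(\Lambda(t),B)\leqslant B^{-\alpha}E\Lambda(t)^{1+\alpha}\leqslant C\exp\frac{\alpha[(1+\alpha)b_0-b_1]}{d^2}\to0$$

Thus $EX=J(m)+o(1)$. Truncation at this level is the device used in /18/ for importance sampling.

We have $d\Lambda=\Lambda v\,w'dy$. In case (A) this gives $|m-1|\leqslant C\varepsilon$, so $J(m)\leqslant-2\delta+C\varepsilon$ by (4.4). In case (B) put $r(t)=E[\Lambda(t)\chi(t)]$. By Itô's formula and (1.4),

$$\dot m\geqslant v\,[(\gamma+\lambda)r-\lambda m]-C\varepsilon,\qquad\dot r\geqslant(\gamma v-q)r+q_2m-C\varepsilon \tag{4.5}$$

Since $r(0)\geqslant0$, the second inequality gives $r\geqslant\Gamma m-C\varepsilon$. Substituting this in the first and integrating over $[h_0,h]$, we obtain $J(m)\geqslant-C\varepsilon$. Hence, for small $\varepsilon$ and large $T$,

$$EX\leqslant-\tfrac32\delta\ \text{ in case (A)},\qquad EX\geqslant-\tfrac12\delta\ \text{ in case (B)} \tag{4.6}$$

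We can now define the procedure. Take an $\varepsilon d$-net $G$ of the unit ball with $|G|\leqslant(3/(\varepsilon d))^n$ points. Spend $N=\lfloor T/(h|G|)\rfloor$ windows at each $x\in G$. For every $x_1\in G$ with $|x_1-x|\geqslant d$, average $X$ over these windows, using

$$w=(x_1-x)/|x_1-x|^2$$

Discard $x$ if one of these averages exceeds $-\delta$.

Let $z_0$ be a point of $G$ nearest to $z$. At $x=z_0$, case (A) holds for every $w$ used. Now let $|x-z_0|\geqslant d$ and $x_1=z_0$, and take $\varepsilon<1$. Then

$$\Big|w-\frac{z-x}{|z-x|^2}\Big|=\frac{|z_0-z|}{|z_0-x|\,|z-x|}\leqslant\frac\varepsilon{|z-x|}$$

so case (B) holds by (1.3). We apply (4.6) and Chebyshev's inequality for martingales to these at most $2|G|$ averages. Except with probability $C|G|B/N$, the point $z_0$ is retained and every retained point is within $d$ of it. This probability decreases as a power of $T$, because $b_1<b_2$ and $|G|$ grows as a power of $\ln T$.

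Let $G_*$ consist of the retained points that are within $d$ of all retained points. Its diameter is at most $d$, and outside the exceptional event it contains $z_0$. By Jung's theorem /19/, a set of diameter $d$ in $R^n$ lies in a ball of radius $d\sqrt{n/(2n+2)}$. Let $\hat z$ be the center of the smallest ball containing $G_*$, or the origin if $G_*$ is empty. The error never exceeds 2, and so

$$\limsup_{T\to\infty}R_1(T)\ln T\leqslant b_2\Big(\sqrt{\frac n{2n+2}}+\varepsilon\Big)^2$$

Letting $\varepsilon\to0$ and then $b_2\to U(p_*)$ completes the proof.

*Note 4.1.* The constant in (4.2) has the following meaning. A perturbation with feedback can cancel the conditional mean of the signal as long as the conditional probability of $S$ stays below $p_*$. It cannot prevent this probability from fluctuating, since in $S$ the signal must point toward the root. At distance $d$ from the root, the fluctuations reach $p_*$ after a time whose logarithm is about $U(p_*)/d^2$.

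*Note 4.2.* In the boundary case $\Delta=0$ we have not determined the order of $R_1$. Theorems 3.2 and 4.1 give only $C^{-1}\sqrt{n/T}\leqslant R_1(T)=o(1/\ln T)$.

Finally, we show that the dependence of the noise is essential for the positive results when $\Delta\leqslant0$. Consider the discrete scalar model (1.2) of /1/, in which the external noise has an unknown law and an unknown intensity depending on $x$. Suppose that the states $\eta(k)$ are independent and belong to $S$ with probability $\pi\leqslant p_*$. Let $u=\gamma$ on $S$ and $u=-\gamma\pi/(1-\pi)$ on $V$. Let $\tilde u$ be an independent copy of $u$. It has mean zero and serves as the external noise. The two systems

$$y=u\,(0-x)+(1-x)\,\tilde u,\qquad\quad y=u\,(1-x)-x\,\tilde u$$

satisfy 2° and 3°, with $f(x)=c(z-x)$ and roots $z=0$ and $z=1$ respectively. Their measurements have the same law at every $x$, so no procedure can converge to the root in both.
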